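\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\EG}{\mathrm{EG}}
\newcommand{\scal}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pa}[1]{\left(#1\right)}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short proof of optimal last-iterate convergence\\
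in matrix games with bandit feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two uncoupled players who learn a zero-sum matrix game from bandit feedback. \citet{fiegel26} proved that regularized mirror descent with the log-barrier has an exploitability gap of $\tO(t^{-1/4})$ at all times with high probability, and asked for a simpler proof. We give one, for the same algorithm and the same bound, under explicit and weaker conditions on the parameters. The idea is to apply the textbook mirror descent inequality against a deterministic sequence, the noise-free implicit version of the algorithm. The cost of moving this comparator is then absorbed by an exact identity. The argument also covers extensive-form games.
\end{abstract}

\section{Introduction}

In a repeated zero-sum matrix game with bandit feedback, each player sees only their own action and the resulting loss. If both run a no-regret algorithm \citep{audibert09}, the averages of their policies approach the minimax value at rate $t^{-1/2}$. Last-iterate convergence asks for a guarantee on the policies actually played.

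For this stronger requirement, \citet{cai23} obtained the high-probability rate $\tO(t^{-1/8})$, which \citet{cai25} improved to $\tO(t^{-1/5})$. \citet{fiegel25} proved that uncoupled players cannot beat $t^{-1/4}$, and \citet{fiegel26} matched this limit up to a logarithm using the log-barrier. Faster rates need more information: $\tO(t^{-1/2})$ is attainable when the opponent's action is observed \citep{hait26,zhang26}.

The proof of \citet{fiegel26} is, to our knowledge, the only one available for their theorem. It controls the regularized gradient at the random iterate, projected along the constraints and measured in a norm that depends on this iterate. Both the update and the norm must be expanded to second order, and the argument takes seventeen lemmas and propositions. Whether it can be simplified is the first open question of their paper.

\medskip
\noindent\textbf{Main contributions:}
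\begin{itemize}
\item We prove their theorem (Theorem~\ref{thm:main}) from four short lemmas, two of them standard, and one supermartingale. The potential is a Bregman divergence to a deterministic \emph{reference sequence}. The proof needs no expansion of the update, no stability estimate for the random iterates, no comparison of successive norms and no projection.
\item The conditions on the parameters become explicit. They hold in the whole range of the original statement and allow a bound of $\tO(K^{3/2}t^{-1/4})$ for $K$ actions in total. The extensive-form result follows by rescaling (Theorem~\ref{thm:ext}).
\end{itemize}

Beyond elementary convexity, we use only Brouwer's fixed-point theorem, Hoeffding's lemma and Ville's inequality without proof.

\section{Problem formulation}

\paragraph{Zero-sum matrix game:}
The min-player and the max-player have finite action sets $\cA$ and $\cB$. A pair of actions $(a,b)$ produces a random loss in $[0,1]$ with mean $M_{ab}$. A profile is a point $w=(\mu,\nu)$ of $W=\Delta_\cA\times\Delta_\cB\subset\R^K$, where $K=|\cA|+|\cB|$. Its exploitability gap is
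\[\EG(w)=\max_{(\mu',\nu')\in W}\pa{\mu^\top M\nu'-\mu'^\top M\nu}.\]
The gap vanishes when $K=2$, so we take $K\ge3$.

\paragraph{Sequential learning with bandit feedback:}
In round $t=0,1,\dots$, the players hold a profile $w^t=(\mu^t,\nu^t)$ and independently draw $a^t\sim\mu^t$ and $b^t\sim\nu^t$. Each sees the loss $\ell^t$, but not the other's action. We write $\E_t$ for the expectation given the rounds before $t$.

\paragraph{Notation:}
Products and quotients of vectors are coordinatewise, a scalar stands for the constant vector when needed, and $\norm{\cdot}$ is the Euclidean norm. We set $W^\circ=W\cap\R_{>0}^K$ and write
\[\xi\equiv\xi'\quad\text{if}\quad\scal{\xi}{u-u'}=\scal{\xi'}{u-u'}\quad\text{for all }u,u'\in W.\]
The log-barrier and its Bregman divergence are
\[\Psi(u)=-\sum_i\log u_i,\qquad D(u,w)=\sum_i\pa{\frac{u_i}{w_i}-1-\log\frac{u_i}{w_i}}.\]
For $c>0$, the function $\scal{\xi}{\cdot}+c\Psi$ is strictly convex and tends to infinity at the boundary of $W^\circ$. It therefore has a unique minimizer $u\in W^\circ$, which is continuous in $\xi$ and characterized by $c/u\equiv\xi$.

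\section{Characterization through the pseudo-gradient}

\begin{definition}
The \textbf{pseudo-gradient} and its \textbf{importance-sampling estimate} are
\[F(\mu,\nu)=\pa{M\nu,\;1-M^\top\mu},\qquad
\hat F^t=\pa{\frac{\ell^t}{\mu^t(a^t)}\,e_{a^t},\;\frac{1-\ell^t}{\nu^t(b^t)}\,e_{b^t}},\]
where $e_a$ and $e_b$ are coordinate vectors.
\end{definition}

The game enters the analysis only through three familiar properties.

\begin{lemma}\label{lem:game}
\leavevmode
\begin{enumerate}
\item[(i)] For $w,z\in W$, $\scal{F(w)-F(z)}{w-z}=0$ and $\EG(w)=\max_{u\in W}\scal{F(w)}{w-u}$.
\item[(ii)] If $w^t\in W^\circ$, then $\E_t\hat F^t=F(w^t)$, $\hat F^t\ge0$ and $\norm{w^t\hat F^t}\le1$.
\item[(iii)] For $w,z\in W^\circ$, $\EG(w)\le\EG(z)+\sqrt{D(z,w)}$.
\end{enumerate}
\end{lemma}

\section{Intuition of the approach}

This section is informal, and the proofs do not depend on it. The algorithm is mirror descent on $F+\tau_t\nabla\Psi$ with learning rate $\eta_t$. The regularization makes it contract at rate $\gamma_t=\eta_t\tau_t$, which is of order $\log(t)/t$.

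The usual analysis compares $w^t$ with the equilibrium of the regularized game \citep{cai23}. The coordinates of this equilibrium can change by a relative amount of order $1/t$ per round. Treating this motion as an error gives $D_{t+1}\lesssim(1-\gamma_t)D_t+\sqrt{D_t}/t$ for the divergence, and hence only logarithmic decay. \citet{fiegel26} avoid the regularized equilibrium by working in the dual.

We instead use a comparator that lags behind the equilibrium in the same way as the algorithm. In continuous time and without noise, let $w$ and $z$ both follow the dynamics $\frac{d}{dt}(1/w)\equiv\eta_tF(w)-\gamma_t/w$. In terms of the relative velocity $v=\dot z/z$, the equation for $z$ reads $\eta_tF(z)\equiv(\gamma_t-v)/z$. With $q=z/w$, Lemma~\ref{lem:game}(i) gives
\[\frac{d}{dt}D(z,w)=
\underbrace{\scal{v}{q-1}}_{\text{motion of }z}
+\underbrace{\scal{\gamma_t-v}{1-1/q}}_{\text{game}}
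-\underbrace{\scal{\gamma_t}{q-1}}_{\text{regularization}}
=-\scal{\gamma_t-v}{q+1/q-2}.\]
The motion of $z$ only changes the contraction rate from $\gamma_t$ to $\gamma_t-v$. Since $q+1/q-2\ge0$, it suffices to have one deterministic trajectory with $\norm{v}\le\gamma_t/2$. For an implicit discretization, this bound follows from a short induction.

\section{Main algorithm}

Given $\eta,\tau>0$, an integer $T_0\ge2$ and $\delta\in(0,1)$, we write throughout
\[s=t+T_0,\qquad L_t=\log(s/\delta),\qquad\eta_t=\eta s^{-3/4},\qquad\tau_t=\tau L_ts^{-1/4},\qquad\gamma_t=\eta_t\tau_t.\]

\begin{algorithm}[ht]
\caption{Log-barrier mirror descent of \citet{fiegel26}, for both players}\label{alg}
\begin{algorithmic}[1]
\STATE Let $w^0$ be the pair of uniform policies.
\FOR{$t=0,1,\dots$}
\STATE Play according to $w^t$ and form $\hat F^t$.
\STATE $w^{t+1}\gets\argmin_{u\in W^\circ}\big\{D(u,w^t)+\eta_t\langle\hat F^t-\tau_t/w^t,\,u\rangle\big\}$
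\ENDFOR
\end{algorithmic}
\end{algorithm}

The minimization in Algorithm~\ref{alg} splits into one problem per player, which involves only that player's observations.

\begin{assumption}\label{ass}
The parameters are such that
\begin{itemize}
\item $\eta\le1/2$ and $\eta\tau\ge\sqrt K$,
\item $4\le L_0\le\sqrt{T_0}$, $\gamma_0\le1/2$ and $\tau_0\ge2$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, with probability at least $1-\delta$, the iterates of Algorithm~\ref{alg} satisfy
\[\EG(w^t)\le2K\tau\log\pa{\frac{t+T_0}{\delta}}(t+T_0)^{-1/4}\qquad\text{for all }t\ge0.\]
\end{theorem}

\begin{remark}[The original statement is included]\label{rem:original}
\citet{fiegel26} take $\eta$ and $1/(\eta\tau)$ below unspecified constants depending on $K$ and $\delta$, and require
\begin{equation}\label{eq:original}
\eta\tau\le T_0/\log^4T_0\qquad\text{and}\qquad T_0\le\tau^4\log^2(1/\delta).
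\end{equation}
These conditions imply Assumption~\ref{ass} as soon as $\eta\le1/2$ and $\eta\tau\ge\max(\sqrt K,100/\delta)$. Indeed, the first inequality of \eqref{eq:original} then excludes $T_0=2$, and so gives $T_0\ge\eta\tau\ge100/\delta$. Hence
\[4\le L_0\le2\log T_0\le\sqrt{T_0},\qquad
\gamma_0\le\frac{L_0}{\log^4T_0}\le\frac12,\qquad
\tau_0\ge\frac{L_0}{\sqrt{\log(1/\delta)}}\ge\sqrt{L_0}\ge2.\]
\end{remark}

\begin{remark}[An explicit choice]
Under Assumption~\ref{ass}, $\eta$ and $\tau$ need not depend on $\delta$. Take $\eta=1/2$, $\tau=2\sqrt K$ and $T_0=\lceil20Km^2\rceil$, where $m=\log(e/\delta)$. Then $\max(4,m)\le L_0\le\log T_0+m\le\sqrt{T_0}$ and $\gamma_0\le\sqrt{K/T_0}\le1/2$. Also $T_0\le K^2L_0^4$, which means $\tau_0\ge2$. The bound becomes $4K^{3/2}L_ts^{-1/4}$.
\end{remark}

\section{Analysis of the algorithm}\label{sec:analysis}

We state the three steps of the argument here and prove them in the appendix. Assumption~\ref{ass} is in force. For $a\ge1/4$, the function $s^{-a}\log(s/\delta)$ is nonincreasing once $\log(s/\delta)\ge4$. Together with $L_{t+1}\ge L_t\ge4$, this gives, for all $t$,
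\begin{equation}\label{eq:schedule}
L_t\le\sqrt s,\qquad
\frac6s\le\frac{4\sqrt K}{s}\le\gamma_t\le\frac12,\qquad
\pa{1-\frac1{4s}}\tau_t\le\tau_{t+1}\le\tau_t.
\end{equation}

The first step is the usual inequality for log-barrier mirror descent \citep[see, e.g.,][]{foster16,wei18}. It is all we need to know about the update.

\begin{lemma}[Mirror step]\label{lem:mirror}
Let $w\in W^\circ$ and $\xi\in\R^K$ satisfy $w_i\xi_i\ge-1/2$ for all $i$, and let $w^+$ minimize $D(\cdot,w)+\scal{\xi}{\cdot}$ over $W^\circ$. Then, for all $u\in W^\circ$,
\[D(u,w^+)\le D(u,w)+\scal{\xi}{u-w}+\norm{w\xi}^2.\]
\end{lemma}

The comparator $u$ will be given by the same update, with the exact regularized gradient evaluated at the new point.

\begin{definition}
The \textbf{reference sequence} starts at the minimizer $z^0$ of $\Psi$ on $W^\circ$, which is $w^0$ for a matrix game. Given $z^t$, we fix a point $z^{t+1}\in W^\circ$ such that
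\[\frac1{z^{t+1}}\equiv\frac1{z^t}+\eta_t\pa{F(z^{t+1})-\frac{\tau_t}{z^{t+1}}}.\]
In terms of the \textbf{velocity} $v^t=z^{t+1}/z^t-1$, this reads
\begin{equation}\label{eq:ref}
\eta_tF(z^{t+1})\equiv\frac{\gamma_t-v^t}{z^{t+1}}.
\end{equation}
\end{definition}

Such a point exists by Brouwer's theorem, applied to the continuous map sending $u\in W$ to the minimizer of $\scal{1/z^t+\eta_tF(u)}{\cdot}+(1+\gamma_t)\Psi$. The sequence is deterministic, and the players never compute it. It is a Bregman proximal point sequence \citep{eckstein93}; the link between such sequences and central paths is studied by \citet{iusem99}.

\begin{lemma}[The reference sequence is slow and has a small gap]\label{lem:ref}
For all $t\ge0$,
\[\norm{v^t}\le\gamma_t/2\qquad\text{and}\qquad\EG(z^t)\le\big(K+\sqrt K/2\big)\tau_t.\]
\end{lemma}

The proof keeps $z^t$ in a neighborhood of the central path, as in interior-point methods \citep{kojima89}. This is the noise-free counterpart of the residual bound that \citet{fiegel26} prove for $w^t$, and we pass from the residual to the gap as they do. A related multiplicative stability property, for successive regularized equilibria, appears in \citet{hait26}.

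To compare the two sequences, let $q^t=z^{t+1}/w^t$ and
\begin{align*}
D_t&=D(z^t,w^t), & J_t&=\sum_i\pa{q^t_i+\frac1{q^t_i}-2}=\sum_i\frac{(q^t_i-1)^2}{q^t_i},\\
Y_t&=\eta_t\langle\hat F^t,\,z^{t+1}-w^t\rangle, & \varepsilon_t&=\eta_t^2+2K\gamma_t^2.
\end{align*}

\begin{lemma}[Recursive bound]\label{lem:rec}
For all $t\ge0$, almost surely,
\[D_{t+1}\le\pa{1-\frac1s}D_t+\varepsilon_t+(Y_t-\E_tY_t)-\frac3{2s}J_t
\qquad\text{and}\qquad Y_t^2\le3\eta_t^2(1+D_t)J_t.\]
\end{lemma}

The negative term in $J_t$ pays for the noise. An exponential supermartingale, of the form used by \citet{fiegel26}, then shows that $D_t\le K\tau_t^2$ for all $t$ with probability at least $1-\delta$. Lemmas~\ref{lem:game}(iii) and~\ref{lem:ref} turn this into Theorem~\ref{thm:main}. Appendix~\ref{app:final} gives the computation.

\section{Extension to extensive-form games}

Now let the game be played on a tree of states of height $H$, with perfect recall. At each depth $h$, the players observe their information sets $x_h\in\mathcal X$ and $y_h\in\mathcal Y$, choose $a_h\in\cA$ and $b_h\in\cB$, and see a loss $\ell_h\in[0,1]$. The state then moves at random to a child. The gap refers to the expected total loss.

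In the sequence form \citep{stengel96}, $\mu(x,a)$ is the product of the min-player's action probabilities along the path ending with $(x,a)$, and likewise for $\nu(y,b)$. Let $W$ be the set of these pairs $(\mu,\nu)$ and $K=|\mathcal X||\cA|+|\mathcal Y||\cB|$. Then $W\subset[0,1]^K$ is the intersection of $\R^K_{\ge0}$ with an affine space. The extensive-form algorithm of \citet{fiegel26} is Algorithm~\ref{alg} on this set, with
\[\hat F^t=\sum_{h=1}^H\pa{\frac{\ell^t_h}{\mu^t(x^t_h,a^t_h)}\,e_{(x^t_h,a^t_h)},\;\frac{1-\ell^t_h}{\nu^t(y^t_h,b^t_h)}\,e_{(y^t_h,b^t_h)}}.\]

\begin{theorem}\label{thm:ext}
There is $c>0$, depending only on $K$ and $\delta$, such that the conclusion of Theorem~\ref{thm:main} holds for this algorithm whenever $\eta\le c$, $1/(\eta\tau)\le c$ and \eqref{eq:original} holds.
\end{theorem}

\section{Conclusion}

The optimal anytime rate of \citet{fiegel26} admits a short primal proof. The decrease of the regularization is handled on a deterministic sequence, and the noise by the ordinary mirror descent inequality. Two questions remain:
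\begin{itemize}
\item The cancellation behind Lemma~\ref{lem:rec} uses the form of the log-barrier. Does the entropy admit a reference sequence with a similar property?
\item What is the best dependence on $K$ that is compatible with the rate $t^{-1/4}$?
\end{itemize}

\appendix

\section{Proof - Main lemmas}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
(i) For $w=(\mu,\nu)$ and $u=(\mu',\nu')$,
\begin{equation}\label{eq:skew}
\scal{F(w)}{w-u}=\mu^\top M\nu'-\mu'^\top M\nu.
\end{equation}
The right side changes sign when $w$ and $u$ are exchanged, and its maximum over $u$ is $\EG(w)$.

(ii) Unbiasedness and nonnegativity are immediate, and $\norm{w^t\hat F^t}^2=(\ell^t)^2+(1-\ell^t)^2\le1$.

(iii) By Taylor's formula, $2D(z,w)=\norm{(w-z)/m}^2$ for some $m$ on the segment $[z,w]$. Using (i), then $F(u)\in[0,1]^K$ and $\sum_i(w_i-z_i)=0$, then Cauchy--Schwarz,
\[\EG(w)-\EG(z)\le\max_{u\in W}\scal{F(u)}{w-z}\le\tfrac12\norm{w-z}_1\le\tfrac12\norm{m}\sqrt{2D(z,w)}.\]
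Finally, $\norm{m}^2\le2$ because $m\in W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mirror}]
Optimality gives $1/w^+-1/w\equiv\xi$. Expanding the divergences,
\[D(u,w^+)-D(u,w)+D(w^+,w)=\scal{1/w^+-1/w}{u-w^+}=\scal{\xi}{u-w^+}.\]
With $x=w\xi$ and $y=w^+/w$, it follows that
\[D(u,w^+)-D(u,w)-\scal{\xi}{u-w}=\sum_i\big(x_i+1-(1+x_i)y_i+\log y_i\big)\le\sum_i\big(x_i-\log(1+x_i)\big),\]
by $1-a\le-\log a$ at $a=(1+x_i)y_i$. We conclude with the scalar inequality
\begin{equation}\label{eq:log}
a-\log(1+a)\le a^2\qquad\text{for }a\ge-1/2,
\end{equation}
applied to each $x_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ref}]
We show by induction that there is $r^t\in\R^K$ with
\begin{equation}\label{eq:centered}
F(z^t)\equiv\frac{\tau_t-r^t}{z^t}\qquad\text{and}\qquad\norm{r^t}\le\frac{\tau_t}2.
\end{equation}
Since $1/z^0\equiv0$, we can take $r^0=-z^0F(z^0)$. Lemma~\ref{lem:game}(ii) for a round played at $z^0$ and Jensen's inequality give $\norm{r^0}\le1\le\tau_0/2$.

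Assume \eqref{eq:centered} at time $t$, and write $\gamma=\gamma_t$ and $v=v^t$. By Lemma~\ref{lem:game}(i), $\eta_tF(z^{t+1})$ and $\eta_tF(z^t)$ have the same scalar product with $z^{t+1}-z^t=z^tv$. By \eqref{eq:ref} and \eqref{eq:centered}, this says that $\scal{\gamma-v}{v/(1+v)}=\scal{\gamma-\eta_tr^t}{v}$. Rearranging,
\[(1+\gamma)\sum_i\frac{v_i^2}{1+v_i}=\eta_t\scal{r^t}{v}\le\frac\gamma2\norm{v}.\]
As $0<1+v_i\le1+\norm{v}$, we get $(1+\gamma)\norm{v}\le\frac\gamma2(1+\norm{v})$, that is,
\[\norm{v}\le\frac{\gamma}{2+\gamma}\le\frac\gamma2.\]
By \eqref{eq:ref}, we can take $r^{t+1}=v/\eta_t+\tau_{t+1}-\tau_t$. Then \eqref{eq:schedule} yields
\[\frac{\norm{r^{t+1}}}{\tau_t}\le\frac1{2+\gamma}+\frac{\sqrt K}{4s}\le\frac12-\frac\gamma5+\frac\gamma{16}\le\frac12-\frac1{8s}\le\frac{\tau_{t+1}}{2\tau_t},\]
which completes the induction.

For the gap, \eqref{eq:centered} shows that $\tau_t-r^t$ has nonnegative coordinates. Hence, for all $u\in W$,
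\[\scal{F(z^t)}{z^t-u}=\scal{\tau_t-r^t}{1-u/z^t}\le\sum_i(\tau_t-r^t_i)\le\big(K+\sqrt K/2\big)\tau_t.\qedhere\]
\end{proof}

\section{Proof - Recursive bound}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Write $\gamma=\gamma_t$, $v=v^t$ and $q=q^t$. By Lemma~\ref{lem:ref}, $\norm{v}\le\gamma/2\le1/4$. The algorithm takes a mirror step with $\xi=\eta_t\hat F^t-\gamma/w^t$. By Lemma~\ref{lem:game}(ii), $w^t\xi\ge-1/2$ and $\norm{w^t\xi}^2\le\eta_t^2+K\gamma^2$, the cross term being nonpositive. We therefore have
\begin{align*}
D_{t+1}&\le D(z^{t+1},w^t)+Y_t-\scal{\gamma}{q-1}+\eta_t^2+K\gamma^2,\\
\E_tY_t&=\eta_t\scal{F(z^{t+1})}{z^{t+1}-w^t}=\scal{\gamma-v}{1-1/q},\\
D(z^{t+1},w^t)-D_t&=\sum_i\pa{\frac{q_iv_i}{1+v_i}-\log(1+v_i)}\le\scal{v}{q-1}+\norm{v}^2.
\end{align*}
These three lines come, respectively, from
\begin{itemize}
\item Lemma~\ref{lem:mirror} with $u=z^{t+1}$,
\item unbiasedness (recall that $z^{t+1}$ is deterministic), Lemma~\ref{lem:game}(i) and \eqref{eq:ref},
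\item the inequality $v_i/(1+v_i)\le v_i$ and \eqref{eq:log}.
\end{itemize}
The three scalar products involving $q$ add up to $-\scal{\gamma-v}{q+1/q-2}\le-\frac\gamma2J_t\le-\frac3sJ_t$. Thus
\begin{equation}\label{eq:contraction}
D_{t+1}\le D_t-\frac3sJ_t+(Y_t-\E_tY_t)+\eta_t^2+\pa{K+\tfrac14}\gamma^2.
\end{equation}
Let $p=z^t/w^t=q/(1+v)$. Since $-\log p_i\le1/p_i-1$ and $(1+v_i)^{\pm1}\le1+\gamma$,
\[D_t\le\sum_i(p_i+1/p_i-2)\le(1+\gamma)J_t+2K\gamma.\]
Dividing by $s$ and using \eqref{eq:schedule} gives $0\le-\frac1sD_t+\frac3{2s}J_t+\frac K3\gamma^2$. Adding this to \eqref{eq:contraction} proves the first claim.

For the second, $\log p_i\le p_i/2$ gives $D_t\ge p_i/2-1$, so $q_i\le\frac54p_i\le3(1+D_t)$. By Cauchy--Schwarz and Lemma~\ref{lem:game}(ii),
\[Y_t^2=\eta_t^2\langle w^t\hat F^t,\,q-1\rangle^2\le\eta_t^2\norm{q-1}^2\le\eta_t^2J_t\max_iq_i\le3\eta_t^2(1+D_t)J_t.\qedhere\]
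\end{proof}

\section{Proof - Final bound}\label{app:final}

We recall the two probabilistic tools.
\begin{itemize}
\item If $|Y|\le c$, then $\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2c^2/2}$ for all real $\lambda$ \citep{hoeffding63}.
\item A nonnegative supermartingale $(Q_t)$ satisfies $\mathbb P(\exists t:Q_t>1/\delta)\le\delta\,\E Q_0$ \citep{ville39}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let
\[\lambda_t=\frac{L_t}{K\tau_t^2}=\frac{\sqrt s}{K\tau^2L_t}\qquad\text{and}\qquad Q_t=\frac{e^{\lambda_tD_t}}{s},\]
so that $Q_t\le1/\delta$ if and only if $D_t\le K\tau_t^2$. We have $\lambda_{t+1}\le(1+1/s)\lambda_t$. Since $\eta\le1/2$, $\tau\ge1$ and $4\le L_t\le\sqrt s$, this gives
\begin{equation}\label{eq:lambda}
\lambda_{t+1}\varepsilon_t\le\pa{1+\frac1s}\frac{\eta^2}{s}\pa{\frac1{K\tau^2L_t}+\frac{2L_t}{\sqrt s}}\le\pa{1+\frac1s}\frac3{4s}\le\frac1{s+1}.
\end{equation}
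On the event $D_t\le K\tau_t^2$, Lemma~\ref{lem:rec} gives $Y_t^2\le3\varepsilon_tJ_t$, and $J_t$ is determined before round $t$. By Hoeffding's lemma and \eqref{eq:lambda},
\[\E_te^{\lambda_{t+1}(Y_t-\E_tY_t)}\le\exp\pa{\tfrac32\lambda_{t+1}^2\varepsilon_tJ_t}\le\exp\pa{\lambda_{t+1}\tfrac3{2s}J_t}.\]
This cancels the last term of the recursion in Lemma~\ref{lem:rec}. On the same event, therefore,
\[\E_te^{\lambda_{t+1}D_{t+1}}\le\exp\pa{\lambda_{t+1}\pa{1-\tfrac1s}D_t+\tfrac1{s+1}}\le\frac{s+1}{s}\,e^{\lambda_tD_t}.\]
So $Q$, stopped when it first exceeds $1/\delta$, is a nonnegative supermartingale. By Ville's inequality,
\begin{equation}\label{eq:failure}
\mathbb P\pa{\exists t:\ D_t>K\tau_t^2}\le\delta\,e^{\lambda_0D_0}/T_0.
\end{equation}
As $z^0=w^0$, we have $D_0=0$, and this probability is at most $\delta$. Outside this event, Lemmas~\ref{lem:game}(iii) and~\ref{lem:ref} give, for all $t$,
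\[\EG(w^t)\le\EG(z^t)+\sqrt{D_t}\le\pa{K+\tfrac32\sqrt K}\tau_t\le2K\tau_t.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
Apart from the equality $D_0=0$, the proof above and those of Lemmas~\ref{lem:mirror}, \ref{lem:ref} and~\ref{lem:rec} use the game only through Lemma~\ref{lem:game} and the continuity of $F$. We recover that lemma by rescaling, and then bound $D_0$.

\medskip\noindent\textbf{The game:}
Let $\pi(\sigma)$ be the product of the transition probabilities on the path to a state $\sigma$. If $\sigma$ lies in the information sets $x$ and $y$, then $(\sigma,a,b)$ is visited with probability $\pi(\sigma)\mu(x,a)\nu(y,b)$. Writing $\ell(\sigma,a,b)$ for the mean loss, set
\[M_{(x,a),(y,b)}=\sum_{\sigma\in x\cap y}\pi(\sigma)\,\ell(\sigma,a,b),\]
and define $\bar M$ in the same way from $1-\ell$. Then $\hat F^t\ge0$ is unbiased for $F(\mu,\nu)=(M\nu,\bar M^\top\mu)$, and $\norm{w^t\hat F^t}^2\le H\le K$. The expected total loss is $\mu^\top M\nu=H-\mu^\top\bar M\nu$, which gives \eqref{eq:skew} and hence (i).

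Each coordinate of $F$ lies in $[0,1]$. For instance, $(M\nu)(x,a)$ is the expected loss collected at $(x,a)$ by a policy with $\mu(x,a)=1$. Since $\norm{m}^2\le K$ for $m\in W$, the proof of (iii) now gives
\[\EG(w)-\EG(z)\le\norm{w-z}_1\le\sqrt{2KD(z,w)}.\]

\noindent\textbf{Rescaling:}
Let $C=\sqrt{2K}$. Divide $F$, $\hat F^t$, $\EG$ and $\tau$ by $C$, and multiply $\eta$ by $C$. The iterates, the product $\eta\tau$ and the claimed bound are unchanged, and all of Lemma~\ref{lem:game} holds. For small $c$, Remark~\ref{rem:original} applies to the original parameters. It gives $T_0\ge1/c$ and, after rescaling, $\tau_0\ge\sqrt{L_0}/C$. Hence the rescaled parameters satisfy Assumption~\ref{ass} for $c$ small enough, and $\lambda_0\le C^2/K=2$.

\medskip\noindent\textbf{Starting point:}
The uniform profile $w^0$ need not equal $z^0$, but its coordinates are at least $K^{-K}$. As $\Psi(z^0)\le\Psi(w^0)$, we get $D_0\le\sum_iz^0_i/w^0_i\le K^{K+1}$. The right side of \eqref{eq:failure} is thus at most $\delta$ for $c$ small enough, and we conclude as before.
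\end{proof}

\end{document}
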